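\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}

\begin{document}
\title{Monotone Pairs with an Unknown Smooth Strongly Monotone Partner: Quasi-Polynomial Algorithms and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adly, Cojocaru and Le solve a nonsmooth equation $f(x)=0$ with the help of a second map $w$ such that the pair $(f,w)$ is strongly monotone. Their method has to know $w$ and to invert it. We show that in $\R^d$ the existence of $w$ is enough, provided that $w$ is strongly monotone and Lipschitz with a Lipschitz derivative, and that bounds on these constants are known. Let $f$ be Lipschitz with a zero in a known ball, and let $(f,w)$ be monotone. For fixed constants, a deterministic algorithm that evaluates only $f$ reaches a residual of order $2^{-B}$ with $(dB)^{O(\log B)}$ evaluations and arithmetic operations. For large $B$ and $\log_2B\le d\le 2^{B^{1/3}}$, every randomized algorithm needs $(dB)^{\Omega(\log B)}$ evaluations, even if any fixed number of derivatives of $w$ is bounded. We apply the method to quasi-variational inequalities whose set is moved by an unknown smooth contraction, and to Lipschitz convex functions composed with an unknown smooth bi-Lipschitz diffeomorphism.
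\end{abstract}

\section{Introduction}
Moreau's sweeping process \cite{Moreau} describes a point carried along by a moving convex set. When a force $f$ acts and the set $K(x)=C+v(x)$ moves with the state, the process reads (see \cite{KM})
\[
\dot x(t)\in -f(x(t))-{\rm N}_{K(x(t))}(x(t)),
\]
and its equilibria solve the quasi-variational inequality (QVI)
\begin{equation}\label{qvi}
0\in f(x^*)+{\rm N}_{K(x^*)}(x^*).
\end{equation}
Nesterov and Scrimali \cite{NS} solve \eqref{qvi} when $f$ is strongly monotone and the Lipschitz constant of $v$ is less than the inverse condition number of $f$. Adly, Cojocaru and Le \cite{ACL} weakened this to the strong monotonicity of the \emph{pair} $(f,w)$, where $w=\Id-v$. They also observed that the idea applies to nonsmooth and nonmonotone equations $f(x)=0$. Once an invertible Lipschitz map $w$ with $(f,w)$ strongly monotone has been found, the iteration
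\begin{equation}\label{acl}
x_{n+1}=w^{-1}\big(w(x_n)-hf(x_n)\big)
\end{equation}
converges linearly for a suitable $h>0$. They ask for algorithms that avoid the inverse. We call $w$ a \emph{partner} of $f$. Since an equation does not come with its partner, we study the stronger question of avoiding $w$ altogether.

If $w$ is known, the ellipsoid method can be applied to the monotone map $f\circ w^{-1}$. It uses a number of evaluations polynomial in the dimension and in the number of digits required \cite{Luthi,NOR}; see \cite{AFSZ} for the Minty condition. One can also run the ellipsoid method on the coefficients of an unknown test map. This idea goes back to \cite{PR}. It was developed for affine maps in \cite{DFFPS,EVI}, for contractions in an unknown quadratic norm in \cite{CE}, and for $\ell_p$ contractions with even $p$ in \cite{DFZ}. On the cube, all fixed exponents $p$ are now covered \cite{LP}. In these works the test maps lie in a space of small dimension or act on each coordinate separately. A general smooth partner does neither. To our knowledge, no bound subexponential in both the dimension and the number of digits was available for this class.

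Our main result determines its complexity. Let $w:\R^d\to\R^d$ be unknown, $\mu$-strongly monotone and $1$-Lipschitz, with a $\beta$-Lipschitz derivative, where $\mu\le1\le\beta$ are known. Let $f$ be $1$-Lipschitz with a zero in the unit ball, and let $(f,w)$ be monotone. Theorem~\ref{main} finds a point with $\nm{f(x)}\le\eps$ at the cost
\begin{equation}\label{cost}
\beta\mu^{-4}\,(dB)^{O(\log B)},\qquad B=\log_2\frac{4\beta}{\mu\eps}.
\end{equation}
Theorem~\ref{lower} shows that the order $\log B$ of the exponent is optimal for $\mu=1/4$, $\beta=1$ and $\log_2B\le d\le2^{B^{1/3}}$, even for randomized algorithms. In particular, no polynomial algorithm exists. For strongly monotone pairs we obtain linear convergence, and the cost of each digit is quasi-polynomial in $d$ and in the \emph{logarithm} of the condition number.

The upper bound rests on one observation. Normalize $w$ to vanish at the solution. In the strongly monotone case, a value of $f$ gives a unit vector $g$ with $\ip g{w(x)}\ge r$, where the margin $r>0$ may be exponentially small. On a ball of radius about $\sqrt r$, the partner is affine up to an error smaller than $r$. A cutting-plane method over affine maps then combines polynomially many such vectors into a single one whose margin is about $\sqrt r$. After $O(\log B)$ nested repetitions the margin has constant size. This is impossible close to the solution, so one of the queries must already have solved the equation.

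Section 2 collects the background. Section 3 contains the amplification of margins, and Section 4 turns it into global algorithms. Section 5 gives two applications. The lower bound is proved in Section 6, and Section 7 lists what remains open.

\section{Notation and Mathematical Background}
We write $\ip\cdot\cdot$ and $\nm\cdot$ for the Euclidean inner product and norm, and $\mathbb B(x,r)$ for the closed ball. Derivatives are measured in the operator norm, and $\nm\cdot_F$ is the Frobenius norm. The normal cone and the projection of a closed convex set $C$ are ${\rm N}_C$ and ${\rm proj}_C$. The \emph{cost} of an algorithm is the number of oracle calls plus the number of exact arithmetic operations, comparisons and square roots. Constants in $O(\cdot)$ are absolute.

\begin{definition}[\cite{ACL}]
A pair $(f,w)$ of maps from $\R^d$ to $\R^d$ is $\gamma$-strongly monotone, $\gamma>0$, if
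\[
\ip{f(x)-f(y)}{w(x)-w(y)}\ge\gamma\nm{x-y}^2\qquad\forall\,x,y\in\R^d.
\]
It is monotone if this holds with $\gamma=0$.
\end{definition}

We use two known results. The first is the Minty--Browder theorem: a continuous strongly monotone map of $\R^d$ is a homeomorphism onto $\R^d$. The second is the ellipsoid method with accuracy certificates.

\begin{lemma}[{\cite[Section 4]{NOR}}]\label{cert}
Let $\mathcal Q\subset\mathbb B(0,\Gamma)\subset\R^m$ be a compact convex set that contains a ball of radius $1$ and is given by a separation oracle. Let $e:\mathcal Q\to\R^m$ be any map with $\nm e\le2$, and let $0<\eta<1$. With $O(m^2\log(2m\Gamma/\eta))$ calls to $e$ and to the separation oracle, and a number of operations polynomial in this bound, one can compute points $\theta_t\in\mathcal Q$ and weights $\pi_t\ge0$ with $\sum_t\pi_t=1$ such that
\[
\sum_t\pi_t\ip{e(\theta_t)}{\theta_t-\theta}\le\eta\qquad\forall\,\theta\in\mathcal Q.
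\]
\end{lemma}
No continuity or monotonicity of $e$ is required.

\section{Local Amplification of Margins}
The numbers $0<\mu\le1\le\beta$ below are given to the algorithm. The map $w$ is not.

\medskip
\noindent\textbf{Assumption 1}: The map $w:\R^d\to\R^d$ is continuously differentiable and, for all $x,y,\xi$,
\begin{equation}\label{reg}
\nm{Dw(x)}\le1,\qquad\ip{Dw(x)\xi}\xi\ge\mu\nm\xi^2,\qquad\nm{Dw(x)-Dw(y)}\le\beta\nm{x-y}.
\end{equation}
\noindent\textbf{Assumption 2}: The map $f:\R^d\to\R^d$ is $1$-Lipschitz, it has a zero in $\mathbb B(0,1)$, and the pair $(f,w)$ is monotone.

\begin{remark}
(i) The constants equal to $1$ are normalizations. If $v$ is $l$-Lipschitz with $l<1$ and $Dv$ is $\beta$-Lipschitz, then $w=(\Id-v)/2$ satisfies Assumption 1 with $\mu=(1-l)/2$. If only $A^{-1}w$ satisfies Assumption 1, for a known matrix $A$, one can work with the pair $(A^Tf,A^{-1}w)$.

(ii) The map $f(x)=\frac12(0,\,x_2-\frac14\sin x_1)$ has the partner $w(x)=\frac12(x_1,\,x_2-\frac14\sin x_1)$. Its zero set is not convex, so no invertible matrix is a partner of $f$.
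\end{remark}

\begin{lemma}\label{basic}
Let Assumption 1 hold, let $F$ be continuous and let $(F,w)$ be $\gamma$-strongly monotone. Then $F$ has a unique zero $x^*$, and $\nm{x-x^*}\le\nm{F(x)}/\gamma$ for all $x$.
\end{lemma}
\begin{proof}
The map $w$ is a $1$-Lipschitz homeomorphism. Hence $F\circ w^{-1}$ is continuous and $\gamma$-strongly monotone, and it has a unique zero. Moreover, $\gamma\nm{x-x^*}^2\le\ip{F(x)}{w(x)-w(x^*)}\le\nm{F(x)}\nm{x-x^*}$.
\end{proof}

Fix a depth $n\ge1$ and put
\[
r_j=\frac{\mu^2}{\beta}\,2^{-2^{\,n-j}}\quad(0\le j\le n),\qquad R_j=\sqrt{r_j/\beta}\quad(0\le j<n).
\]
These numbers satisfy
\begin{equation}\label{radii}
r_{j+1}=\mu R_j,\qquad r_n=\frac{\mu^2}{2\beta},\qquad\sum_{j<n}R_j\le\frac\mu\beta\Big(\frac12+\frac14+\frac1{16}+\cdots\Big)<\frac\mu\beta.
\end{equation}
Consider the convex set
\[
\mathcal Q=\big\{(a,A)\in\R^d\times\R^{d\times d}:\ \nm a\le1,\ A+A^T\succeq2\mu I,\ \nm A_F\le3\sqrt d\big\}.
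\]
It contains the unit ball about $(0,2I)$ and lies in $\mathbb B(0,4\sqrt d)$. Symmetric Gaussian elimination provides a separation oracle for it. Given any field $G_0$ of unit vectors, we define fields $G_1,\dots,G_n$ recursively.

\medskip
\noindent\textbf{Algorithm 1} (evaluation of $G_{j+1}$ at $x$): For $\theta=(a,A)\in\mathcal Q$, set
\[
\zeta=-\mu A^{-1}a,\qquad g=G_j(x+R_j\zeta),\qquad e(\theta)=-(\mu g,\ g\zeta^T).
\]
Apply Lemma~\ref{cert} to $e$ with $\eta=r_j/(4R_j)$. Let $\zeta_t,g_t$ be the vectors associated with $\theta_t$, and let $\bar g=\sum_t\pi_tg_t$. Return $\bar g/\nm{\bar g}$.

\medskip
Here and below, $0/\nm0$ stands for an arbitrary unit vector. Since $\nm{A^{-1}}\le1/\mu$, we have $\nm\zeta\le1$ and $\nm e\le2$. The points at which $G_0$ is evaluated are called \emph{queries}.

\begin{theorem}\label{local}
The evaluation of $G_n(z)$ has cost at most $\big(d\,(2^n+\log_2(1/\mu))\big)^{O(n)}$, and all its queries lie in $\mathbb B(z,\mu/\beta)$. Let $W$ be any $C^1$ map that satisfies \eqref{reg} on this ball and has $\nm{W(z)}<\mu^2/(2\beta)$. Then some query $x$ satisfies
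\[
\ip{G_0(x)}{W(x)}<r_0=\frac{\mu^2}\beta\,2^{-2^n}.
\]
\end{theorem}
\begin{proof}
At every level $\eta\ge\mu2^{-2^n}/4$. By Lemma~\ref{cert}, one evaluation of $G_{j+1}$ makes $O\big(d^4(2^n+\log(2d/\mu))\big)$ calls to $G_j$ and polynomially many other operations. This gives the cost. The location of the queries, and of all intermediate calls, follows from \eqref{radii}.

Suppose that $\ip{G_0(x)}{W(x)}\ge r_0$ at every query. We prove by induction on $j$ that
\begin{equation}\label{margin}
\ip{G_j(x)}{W(x)}\ge r_j\quad\text{at every point $x$ where $G_j$ is called.}
\end{equation}
Consider a call to $G_{j+1}$ at $x$, and write $A^*=DW(x)$. We have $\ip{e(\theta_t)}{\theta_t}=0$ by the choice of $\zeta_t$. The certificate therefore reads
\[
\sum_t\pi_t\ip{g_t}{\mu a+A\zeta_t}\le\frac{r_j}{4R_j}\qquad\forall\,(a,A)\in\mathcal Q.
\]
Taking $(a,A)=(\bar g/\nm{\bar g},A^*)\in\mathcal Q$, we obtain
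\begin{equation}\label{one}
R_j\sum_t\pi_t\ip{g_t}{A^*\zeta_t}\le\frac{r_j}4-\mu R_j\nm{\bar g}.
\end{equation}
On the other hand, the induction hypothesis and Taylor's formula give
\[
r_j\le\ip{g_t}{W(x+R_j\zeta_t)}\le\ip{g_t}{W(x)}+R_j\ip{g_t}{A^*\zeta_t}+\frac{\beta R_j^2}2,
\]
and the last term equals $r_j/2$. Averaging and using \eqref{one} yields
\[
\ip{\bar g}{W(x)}\ge\mu R_j\nm{\bar g}+\frac{r_j}4.
\]
Thus $\bar g\ne0$, and \eqref{margin} holds at level $j+1$. At level $n$ it gives $\nm{W(z)}\ge\mu^2/(2\beta)$, a contradiction.
\end{proof}

\begin{remark}
The hypothesis on $\nm{W(z)}$ is Kantorovich's condition for Newton's method applied to $W$, and $2^{-2^n}$ is the order of accuracy of $n$ Newton steps. Algorithm 1 obtains this doubling of digits without access to $W$. Each doubling multiplies the cost by a polynomial factor.
\end{remark}

\section{Global Algorithms without the Partner}
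\subsection{The monotonicity case}
The identity forms a strongly monotone pair with every $w$ that satisfies Assumption 1. We can therefore regularize $f$ without knowing its partner. Put $f_\lambda=f+\lambda\Id$.

\medskip
\noindent\textbf{Algorithm 2}: Given $0<\eps\le1$, set $\rho=\mu^2/(8\beta)$, $\lambda_0=1/(\mu\rho)$ and $z_0=0$. Let $n$ be the least integer with $2^{2^n}\ge392/(\mu^4\eps^2)$. For $i=1,2,\dots$:
\begin{enumerate}
\item set $\lambda_i=\lambda_{i-1}/(1+\mu^2\rho/2)$;
\item evaluate $G_n(z_{i-1})$ with $G_0=f_{\lambda_i}/\nm{f_{\lambda_i}}$, and let $z_i$ be a query at which $\nm{f_{\lambda_i}}$ is smallest;
\item if $\lambda_i\le\mu\eps/3$, return $z_i$.
\end{enumerate}

\begin{theorem}\label{main}
Under Assumptions 1 and 2, Algorithm 2 returns a point $z$ with $\nm{f(z)}\le\eps$. Its only oracle is $f$, and its cost is bounded by \eqref{cost}.
\end{theorem}
\begin{proof}
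The pair $(f_\lambda,w)$ is $\lambda\mu$-strongly monotone. By Lemma~\ref{basic}, $f_\lambda$ has a unique zero $x_\lambda$ and
\begin{equation}\label{eb}
\nm{x-x_\lambda}\le\frac{\nm{f_\lambda(x)}}{\lambda\mu}\qquad\forall\,x.
\end{equation}
At a zero of $f$ in the unit ball, this gives $\nm{x_\lambda}\le2/\mu$. At $x=0$ it gives $\nm{z_0-x_{\lambda_0}}\le\rho$. At $x=x_{\lambda_{i-1}}$, with $\lambda=\lambda_i$, it gives
\[
\nm{x_{\lambda_{i-1}}-x_{\lambda_i}}\le\Big(\frac{\lambda_{i-1}}{\lambda_i}-1\Big)\frac2{\mu^2}=\rho.
\]

Assume that $\nm{z_{i-1}-x_{\lambda_{i-1}}}\le\rho$. Write $\lambda=\lambda_i$ and $W=w-w(x_\lambda)$. Then $\nm{W(z_{i-1})}\le2\rho<\mu^2/(2\beta)$, so Theorem~\ref{local} applies. Since $\lambda\ge\mu\eps/6$, we have $\lambda/(1+\lambda)\ge\mu\eps/7$. As $f_\lambda$ is $(1+\lambda)$-Lipschitz, every $x$ with $\nm{f_\lambda(x)}>\lambda\mu\rho$ satisfies
\[
\ip{G_0(x)}{W(x)}\ge\frac{\lambda\mu\nm{x-x_\lambda}^2}{\nm{f_\lambda(x)}}\ge\frac{\lambda\mu\nm{f_\lambda(x)}}{(1+\lambda)^2}\ge\frac{\rho\mu^4\eps^2}{49}\ge r_0.
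\]
Hence $\nm{f_\lambda(z_i)}\le\lambda\mu\rho$. By \eqref{eb} we get $\nm{z_i-x_{\lambda_i}}\le\rho$, which closes the induction. At the last step,
\[
\nm{f(z_i)}\le\lambda_i\mu\rho+\lambda_i(\rho+2/\mu)\le3\lambda_i/\mu\le\eps.
\]
There are $O(\beta\mu^{-4}B)$ steps, and $2^n\le10B$. The cost now follows from Theorem~\ref{local}.
\end{proof}

\subsection{The strong monotonicity case}
Restarting Algorithm 2 gives a linear rate.

\begin{theorem}\label{strong}
Let Assumption 1 hold. Let $f$ be $L$-Lipschitz with a zero $x^*\in\mathbb B(0,1)$, and let $(f,w)$ be $\gamma$-strongly monotone, where $L$ and $\gamma$ are known. Using only $f$, one can compute points $u_s$ with $\nm{u_s-x^*}\le2^{-s}$. Each further point has cost
\[
\beta\mu^{-4}(dB_0)^{O(\log B_0)},\qquad B_0=\log_2\frac{8\beta L}{\mu\gamma}.
\]
\end{theorem}
\begin{proof}
Take $u_0=0$. Given $u_s$, put $r=2^{-s}$. The maps $\xi\mapsto f(u_s+r\xi)/(Lr)$ and $\xi\mapsto w(u_s+r\xi)/r$ satisfy Assumptions 1 and 2 with the same $\mu$ and $\beta$. Algorithm 2 with $\eps=\gamma/(2L)$ yields a point $u_{s+1}$ with $\nm{f(u_{s+1})}\le\gamma r/2$. Lemma~\ref{basic} gives $\nm{u_{s+1}-x^*}\le r/2$.
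\end{proof}

\begin{remark}
The rate proved for \eqref{acl} in \cite{ACL} corresponds to about $(L/\gamma)^2$ inversions of $w$ for each digit. That bound does not depend on $d$ and needs no smoothness of $w$. Theorem~\ref{strong} is meant for problems in which $w$ is unavailable and $L/\gamma$ may be exponentially large.
\end{remark}

\section{Applications}
We first return to the QVI. The only oracle is the classical catching-up step, so neither $v$ nor $(\Id-v)^{-1}$ is evaluated.

\begin{theorem}
Let $K(x)=C+v(x)$, where $C\subset\R^d$ is nonempty, closed and convex, $v$ is $l$-Lipschitz with $l<1$, and $Dv$ is $\beta$-Lipschitz with $\beta\ge1$. Let $f$ be $L$-Lipschitz and let $(f,\Id-v)$ be $\gamma$-strongly monotone. Suppose that these constants are known and that the solution $x^*$ of \eqref{qvi} lies in $\mathbb B(0,1)$. Using only the map $x\mapsto{\rm proj}_{K(x)}(x-hf(x))$ with $h=\gamma/L^2$, one can approximate $x^*$ within $2^{-s}$ at the cost
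\[
s\,\beta(1-l)^{-4}(dB_1)^{O(\log B_1)},\qquad B_1=\log_2\frac{256\,\beta L^2}{(1-l)\gamma^2}.
\]
\end{theorem}
\begin{proof}
Put $w=\Id-v$ and $P={\rm proj}_C\circ(w-hf)$. The zeros of
\[
F(x)=x-{\rm proj}_{K(x)}(x-hf(x))=w(x)-P(x)
\]
are the solutions of \eqref{qvi}. Let $\Delta$ denote increments between two points. As in \cite[Theorem 5]{ACL},
\[
\nm{\Delta P}^2\le\nm{\Delta w-h\Delta f}^2\le\nm{\Delta w}^2-\frac{\gamma^2}{L^2}\nm{\Delta x}^2.
\]
Hence $F$ is $4$-Lipschitz, and $\ip{\Delta F}{\Delta w}\ge\frac12(\nm{\Delta w}^2-\nm{\Delta P}^2)\ge\frac{\gamma^2}{2L^2}\nm{\Delta x}^2$. Apply Theorem~\ref{strong} to $(F,w/2)$.
\end{proof}

The second application concerns nonsmooth nonconvex functions that become convex after an unknown change of variables. Subgradient methods minimize them at a cost polynomial in $1/\eps$ \cite{FHH}. Here the change of variables need not be monotone.

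\begin{theorem}
Let $c$ be a $C^3$ diffeomorphism of $\R^d$ such that $Dc$, $(Dc)^{-1}$, $D^2c$ and $D^3c$ are bounded by a known $\Lambda\ge2$. Let $\varphi$ be convex and $1$-Lipschitz, put $\Phi=\varphi\circ c$, and assume that $\{\Phi\le\Phi(0)\}\subset\mathbb B(0,1)$. Suppose that an oracle returns $\Phi(x)$ and a subgradient $p(x)\in Dc(x)^T\partial\varphi(c(x))$. Then, for $0<\eps\le1$, a point with $\Phi(x)\le\min\Phi+\eps$ can be found at the cost $\Lambda^8(dB_2)^{O(\log B_2)}$, where $B_2=\log_2(4\Lambda/\eps)$.
\end{theorem}
\begin{proof}
Define $W_y(x)=\frac12Dc(x)^{-1}(c(x)-c(y))$. Convexity of $\varphi$ gives
\[
\Phi(x)-\Phi(y)\le2\ip{p(x)}{W_y(x)}.
\]
We have $W_y(y)=0$ and $DW_y(y)=I/2$. The product rule gives $\nm{D^2W_y}\le\beta:=3\Lambda^6$ on $\mathbb B(y,1)$. Thus $W_y$ satisfies \eqref{reg} with $\mu=1/8$ on $\mathbb B(y,1/(4\beta))$.

Let $x^*$ be a minimizer, let $\Phi(z)\le\Phi(0)$, and put $t=\mu^2/(8\beta\Lambda^2)$. Define $y$ by $c(y)=(1-t)c(z)+tc(x^*)$. Then $\nm{y-z}\le2\Lambda^2t=\mu^2/(4\beta)$, so Theorem~\ref{local} applies at $z$ with $W=W_y$ and $G_0=p/\nm p$. Since $\nm p\le\Lambda$, some query $x$ satisfies
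\[
\Phi(x)-\min\Phi\le\Phi(y)-\min\Phi+2\Lambda r_0\le(1-t)(\Phi(z)-\min\Phi)+2\Lambda r_0.
\]
Take the least $n$ with $2\Lambda r_0\le t\eps/2$, so that $2^n=O(B_2)$. Start at $z=0$, where the gap is at most $\Lambda$. In each round, replace $z$ by the best point among $z$ and the queries. After $\lceil t^{-1}\ln(2\Lambda/\eps)\rceil=O(\Lambda^8B_2)$ rounds the gap is at most $\eps$.
\end{proof}

\section{Hard Examples}
We now show that the nesting in Algorithm 1 cannot be avoided.

\begin{theorem}\label{lower}
Fix an integer $k\ge4$. Let $B$ be sufficiently large in terms of $k$, let $\log_2B\le d\le2^{B^{1/3}}$, and put $\eps=2^{4-B}$. Consider any randomized algorithm that makes at most
\[
(dB)^{(\log_kB)/40}
\]
exact evaluations of $f$. There is a strongly monotone pair $(f,w)$, satisfying Assumptions 1 and 2 with $\mu=1/4$ and $\beta=1$, on which the algorithm outputs a point with $\nm{f(x)}\le\eps$ with probability less than $1/2$. Moreover, $w=(\Id-v)/2$, where $v$ is $C^\infty$ and $\nm{D^sv}\le1/8$ for $0\le s\le k$.
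\end{theorem}

The example has about $\log B$ blocks of variables. A block becomes visible only when all the finer blocks have been solved, and moving it changes the solutions of those blocks at random. Within one block we use the projection onto an $\ell_1$ ball and count the ties between coordinates, as Diakonikolas, Guzm\'an and Mart\'inez-Rubio do in \cite{DGM}. Forcing an inner search to restart at each step of an outer search is familiar from the lower bound for Tarski fixed points in \cite{EPRY}. Our task is to achieve this with a monotone pair and a uniformly smooth partner.

\subsection{The construction}
Put
\[
J=\lfloor\tfrac14\log_kB\rfloor,\quad m=\lfloor d/J\rfloor,\quad b=\lfloor\sqrt B\rfloor,\quad q=2^{-b},\quad\ell=\log_2(16m),\quad N=\Big(\frac{mb}{8\ell}\Big)^J.
\]
For large $B$, the number $1/q$ exceeds any fixed power of $2d$, and $mb/(8\ell)\ge dB^{1/7}$. Also,
\begin{equation}\label{par}
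b\ge8\ell,\qquad(dB)^{(\log_kB)/35}\le N\le1/q.
\end{equation}
We write $x=(x_1,\dots,x_J)$ with blocks $x_j\in\R^m$, and $x_{<j}=(x_1,\dots,x_{j-1})$; the notation $x_{\le j}$ is analogous. The maps $v$ and $T$ below ignore the remaining $d-Jm$ coordinates and have zero components there. Define the scales
\[
\delta_1=1,\qquad\tau_j=q^3\delta_j^k,\qquad\delta_{j+1}=q^3\tau_j.
\]
Then $\tau_{j+1}\le q\tau_j^4$. Moreover, $\tau_J\ge2^{-2bk^J}\ge2^{-2B^{3/4}}$, so that $\tau_J^4\ge\eps$.

\medskip
\noindent\emph{The partner.} Fix $j$ and let $\nu=(j-1)m$. In $\R^\nu$, consider the unit cubes of the $\nu+1$ grids
\[
\mathbb Z^\nu+\tfrac t{\nu+1}(1,\dots,1),\qquad t=0,\dots,\nu.
\]
Each coordinate of a point $u$ is closer than $\frac1{2(\nu+1)}$ to the walls of at most one grid. Hence $u$ lies in some cube $Q(u)$ at distance at least $\frac1{2(\nu+1)}$ from its boundary.

For each cube $Q$, take a product of one-dimensional smooth cutoffs $\psi_Q$, with values in $[0,1]$ and support in the interior of $Q$. Choose it equal to $1$ at the points of $Q$ that have at least this distance from the boundary, and with partial derivatives of order $s$ bounded by $C_s(\nu+1)^s$. For $j=1$ there is a single cube and $\psi_Q=1$.

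Let the coefficients $\sigma_{j,Q,i}$, $1\le i\le m$, be independent and uniform on $[0,1]$. Define the $i$th coordinate of the block $v_j$ by
\[
v_{j,i}(x)=q\,\delta_j^k\sum_Q\sigma_{j,Q,i}\,\psi_Q(x_{<j}/\delta_j).
\]
At most $\nu+1\le d$ cubes contribute at any point. Every partial derivative of order at most $k$ is therefore bounded by $C_kd^{k+1}q$. For large $B$ we get $\nm{D^sv}\le1/8$ for $0\le s\le k$. Put $W=\Id-v$. Then $w=W/2$ satisfies Assumption 1 with $\mu=1/4$ and $\beta=1$.

\medskip
\noindent\emph{The equation.} Let $S$ be the Euclidean projection onto the unit $\ell_1$ ball of $\R^m$. For $y=(y_1,\dots,y_J)$ set
\[
S_j=S(y_j/\tau_j),\qquad\chi_j=1-\nm{S_j}_1,\qquad\Pi_j=\prod_{i>j}\chi_i,\qquad T_j(y)=\tau_j^{-2}\,\Pi_jS_j.
\]
Finally, let $F(x)=x+T(W(x))$ and $f=\tau_J^4F$.

\begin{lemma}\label{valid}
For every choice of the coefficients, $(f,w)$ is strongly monotone and Assumption 2 holds. If $\nm{f(x)}\le\eps$, then $\chi_j(W(x))>0$ for all $j$.
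\end{lemma}
\begin{proof}
Each product $\Pi_jS_j$ is $2d/\tau_J$-Lipschitz. So $F$ has Lipschitz constant at most $1+4d^2\tau_J^{-3}\le\tau_J^{-4}$.

Let primes denote derivatives along a line with direction $\xi$; they exist almost everywhere on that line. Since $S$ is firmly nonexpansive, $\ip{S_j'}{\xi_j}\ge\tau_j\nm{S_j'}^2$. We also have $\nm{S_j}\le1$ and $|\Pi_j'|\le\sqrt m\sum_{i>j}\Pi_i\nm{S_i'}$. It follows that
\[
\ip{T'}\xi\ge\sum_{i=2}^J\Pi_i\Big(\tau_i^{-1}\nm{S_i'}^2-\sqrt{mJ}\,\tau_{i-1}^{-2}\nm\xi\nm{S_i'}\Big)\ge-\sum_{i=2}^J\frac{mJ\tau_i}{4\tau_{i-1}^4}\nm\xi^2\ge-d^2q\nm\xi^2.
\]
Integrating, we obtain for the increments between any two points
\[
\ip{\Delta F}{\Delta W}\ge\tfrac78\nm{\Delta x}^2-d^2q\nm{\Delta W}^2\ge\tfrac34\nm{\Delta x}^2.
\]
Thus $F$ has a zero by Lemma~\ref{basic}, and $\nm{\Delta x}\le\frac32\nm{\Delta F}$. The point $\hat x=W^{-1}(0)$ satisfies $\nm{\hat x}\le1/8$ and $F(\hat x)=\hat x$. Consequently,
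\[
\nm x\le\tfrac18+\tfrac32\big(\nm{F(x)}+\tfrac18\big)\qquad\forall\,x,
\]
and the zero lies in the unit ball.

If $\nm{f(x)}\le\eps$, then $\nm{F(x)}\le1$, so $\nm x\le2$ and $\nm{T(W(x))}\le3$. Whenever $\Pi_j\ge1/2$, this gives $\nm{S_j}_1\le6\sqrt m\,\tau_j^2\le1/(2J)$. Downward induction from $\Pi_J=1$ shows that $\chi_j\ge1-1/(2J)$ for all $j$.
\end{proof}

\subsection{What the evaluations reveal}
We simulate the oracle by means of \emph{probes}. A probe of level $j$ at $x$ has the \emph{site} $u=x_{<j}/\delta_j$ and concerns the vector $Y=W_j(x)/\tau_j\in\R^m$. To \emph{open} a coordinate $i$ at $u$ means to expose $\sigma_{j,Q,i}$ for all cubes $Q$ that meet $u+[-1,1]^\nu$. This determines $v_{j,i}$ at all sites within $\ell_\infty$ distance $1$ of $u$.

A coordinate is \emph{old} if it was opened by an earlier probe of level $j$ at a site within $\ell_\infty$ distance $2$ of $u$. Otherwise it is \emph{new}. For a new coordinate $i$, the coefficient $\sigma_{j,Q(u),i}$ has not been exposed. The probe first opens all the old coordinates at $u$. Put
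\[
M_0=\max_{i\text{ old}}|Y_i|,\qquad M=\max_{i\text{ new}}|Y_i|,\qquad I=\{i\text{ new}:|Y_i|\ge M-3\},
\]
where an empty maximum is $0$. The probe then gives one of three replies.
\begin{itemize}
\item[(a)] If no coordinate is new, or if $M<M_0-3$, the reply is ``low''.
\item[(b)] If $M>M_0+3$ and $I=\{i\}$, the reply is $i$ together with the sign of $Y_i$.
\item[(c)] Otherwise the reply is the set $I$, and its coordinates are opened at $u$. We call these $|I|$ openings \emph{discoveries}.
\end{itemize}

\begin{lemma}\label{probe}
Suppose that a probe of level $j$ has been made at $x$, and that $\nm{x'_{\le j}-x_{\le j}}_\infty\le q\tau_j$. Then the reply and the exposed coefficients determine $S_j(W(x'))$. If $\chi_j(W(x'))>0$, then this probe has opened all $m$ coordinates.
\end{lemma}
\begin{proof}
Let $Y'=W_j(x')/\tau_j$. Since $W_j$ depends only on the first $j$ blocks, $\nm{Y'-Y}_\infty\le2\sqrt d\,q\le1$. The two sites are within distance $1$, so the opened coordinates of $Y'$ are known.

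The projection $S(Y')$ is the soft thresholding of $Y'$ at the least threshold that gives an $\ell_1$ norm of at most $1$. This threshold is at least $\nm{Y'}_\infty-1$. Hence the coordinates with $|Y'_i|\le\nm{Y'}_\infty-1$ can be replaced by $0$ without changing $S(Y')$. In cases (a) and (c), every unopened coordinate has $|Y_i|<\nm Y_\infty-3$ and can be so replaced. In case (b) the same holds for every coordinate other than $i$, and $S(Y')$ is the $i$th basis vector multiplied by the sign of $Y_i$.

If $\chi_j(W(x'))>0$, then $\nm{Y'}_1<1$ and $\nm Y_\infty<2$. This excludes case (b), and it excludes unopened coordinates in the other two cases.
\end{proof}

To evaluate $f$ at $x$, the simulator goes through the levels $j=J,J-1,\dots,1$. At level $j$ it looks for an earlier probe of that level, made at a point $x'$ with $\nm{x_{\le j}-x'_{\le j}}_\infty\le q\tau_j$. If there is none, it makes a probe at $x$. It then computes $S_j(W(x))$ by Lemma~\ref{probe}. If $\chi_j=0$ it stops, since $T_i=0$ for all $i<j$. This produces the exact value $f(x)$.

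Consider an algorithm that makes fewer than $N$ evaluations. Let $N_j$ be the number of probes and $H_j$ the number of discoveries at level $j$.

\begin{lemma}\label{nest}
For $2\le j\le J$ we have $H_j\ge mN_{j-1}$.
\end{lemma}
\begin{proof}
A probe of level $j-1$ is made at $x$ only if $\chi_j(W(x))>0$. By Lemma~\ref{probe}, all $m$ coordinates of level $j$ have then been opened at a site within distance $1$ of $x_{<j}/\delta_j$. Every opening is a discovery or lies within distance $2$ of an earlier opening of the same coordinate. Hence each of the $m$ coordinates has a discovery within $\ell_\infty$ distance $2N+1$ of $x_{<j}/\delta_j$.

For two different probes of level $j-1$, the points $x_{<j}/\delta_j$ are more than $q\tau_{j-1}/\delta_j=q^{-2}>4N+2$ apart. The discoveries associated with them are therefore distinct.
\end{proof}

\begin{lemma}\label{guess}
For each $j$, the event $\{H_j\ge1,\ N_j\le H_jb/(8\ell)\}$ has probability at most $2^{-b/4}$.
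\end{lemma}
\begin{proof}
Fix the random choices of the algorithm and the coefficients of all other levels. Let $\omega$ be a sequence of $n\ge1$ replies that contains $h$ discoveries. We first show that
\begin{equation}\label{seq}
\mathbb P(\text{the sequence of replies at level $j$ is }\omega)\le q^{h/2}.
\end{equation}
Run the simulation with the replies at level $j$ taken from $\omega$, and abort it if $\omega$ is exhausted or names a coordinate that is not new. In this forced run, all actions depend only on the coefficients exposed so far. The unexposed coefficients thus remain independent and uniform. The forced run agrees with the true run on the event in \eqref{seq}.

Consider a reply $I$ of type (c) at a site $u$. The coefficients $\sigma_{j,Q(u),i}$, $i\in I$, are unexposed, and $\psi_{Q(u)}(u)=1$. Given the past and all other coefficients, the $Y_i$, $i\in I$, are therefore independent and uniform on intervals of length $q^{-2}$. If $I=\{i\}$, the reply can be correct only if $\big||Y_i|-M_0\big|\le3$, which has probability at most $12q^2$. If $|I|\ge2$, it can be correct only if the numbers $|Y_i|$, $i\in I$, are within $3$ of one another, which has probability at most $(12q^2)^{|I|-1}$. Both bounds are at most $q^{|I|/2}$. These necessary conditions are decided once $I$ has been opened, so the bounds multiply along the forced run. This proves \eqref{seq}.

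There are $2m+1$ replies without discoveries, and at most $m^t$ replies with $t\ge1$ discoveries. Giving a reply with $t$ discoveries the weight $(16m)^{-1-t}$, we get a total weight below $1/2$. Hence
\[
\sum_\omega(16m)^{-n-h}\le\sum_{n\ge1}2^{-n}=1.
\]
If $h\ge1$ and $n\le hb/(8\ell)$, then \eqref{par} gives
\[
q^{h/2}(16m)^{n+h}\le2^{-hb/2+hb/8+hb/8}\le2^{-b/4}.
\]
Summing \eqref{seq} over these sequences proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let the algorithm also evaluate $f$ at its output. By \eqref{par}, it still makes fewer than $N$ evaluations, so $N_J<N$. If it succeeds, Lemmas~\ref{valid} and~\ref{probe} show that all coordinates of level $1$ have been opened. Thus $H_1\ge m$. If, in addition, none of the $J$ events in Lemma~\ref{guess} occurs, then Lemma~\ref{nest} and induction give
\[
N_j>\frac b{8\ell}H_j\ge\Big(\frac{mb}{8\ell}\Big)^j,\qquad j=1,\dots,J.
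\]
This contradicts $N_J<N$. The probability of success, averaged over the coefficients, is therefore at most $J2^{-b/4}<1/2$. The same bound holds for some fixed choice of the coefficients, and that choice is admissible by Lemma~\ref{valid}.
\end{proof}

\section{Conclusions}
For Lipschitz equations in $\R^d$ that have a smooth strongly monotone partner, the method of monotone pairs does not require the partner to be found. With fixed constants $\mu=1/4$ and $\beta=1$, large $B$ and $\log_2B\le d\le2^{B^{1/3}}$, the complexity of computing $B$ digits of the residual is $(dB)^{\Theta(\log B)}$, for deterministic and randomized algorithms alike. We make no claim of practical efficiency.

Two restrictions remain. The partners allowed in \cite{ACL} need be neither smooth nor monotone, and Theorem~\ref{main} uses both properties. We do not know whether its bound holds for every smooth bi-Lipschitz partner. Also, the lower bound uses compactly supported cutoffs, so it leaves open whether uniformly analytic partners admit a polynomial algorithm.

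\end{document}
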